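\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{{\bf Size free concentration bounds for soft covering by expander
walks, and a classical quantum separation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the trace distance between the mean of an ensemble of quantum
states, indexed by a finite set $X$, and the average of $K$ states sampled
by a stationary walk on $X$ with absolute spectral gap $1-\lambda$. Earlier
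dimension free concentration bounds for this distance lose a power of
$\log|X|$ in the exponent. We show that the loss is unnecessary for
commuting states, and that in the worst case it is unavoidable for
noncommuting ones.

For commuting states, the distance deviates from its expectation by $\delta$
with probability at most $2\exp(-c(1-\lambda)K\delta^2)$, where $c$ is
universal. This is McDiarmid's bound with $K$ replaced by $c'(1-\lambda)K$,
and it holds even for walks much shorter than the mixing time. In contrast,
for large $K$, every regular graph of degree at least $4$ and girth above
$2K$ carries a noncommuting ensemble, of dimension exponential in $|X|$, for
which the distance has fluctuations of constant size.

For arbitrary quantum ensembles we recover the upper tail bound, after
replacing the expectation by a universal constant times the expected error
of $\lceil(1-\lambda)K\rceil$ independent samples. The proof uses only a
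scalar Bernstein inequality. It therefore applies to samples with limited
independence as well, and it extends to multipartite covering of a product
distribution by independent walks.
\end{abstract}

\section{Introduction}
McDiarmid's inequality \cite{McD89} says that a function of $K$ independent
samples, each of which affects it by $O(1/K)$, deviates from its expectation
by $\delta$ with probability at most $2\exp(-\Omega(K\delta^2))$. Gillman
\cite{Gil98} proved a bound of this form for scalar averages along an
expander walk, with no dependence on the size of the graph. Garg, Lee, Song
and Srivastava \cite{GLSS18} did the same for the operator norm bound of
Ahlswede and Winter \cite{AW02}, which has the dimension as a prefactor.

In information theory the relevant norm is usually the trace norm. In
{\em classical quantum soft covering} we are given a distribution $\pi$ on a
finite set $X$ and density matrices $\rho_x$ with mean
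$\rho=\sum_x\pi(x)\rho_x$. We draw $x_1,\ldots,x_K$ and ask about
\begin{equation}
\label{eq:F}
F:=\Big\|\frac1K\sum_{i=1}^K\rho_{x_i}-\rho\Big\|_1 .
\end{equation}
For independent samples, $\E F$ is bounded in terms of a smooth R\'enyi
mutual information \cite{Sen24}, and its asymptotic exponents are studied in
\cite{LQZ26,CGLQ26}. Sen \cite{Sen25} combined the former bound with
McDiarmid's inequality to get dimension free Chernoff bounds. For expander
walks he replaced McDiarmid's method by a new one, {\em bounded excision},
which gives the following.
\begin{quote}{\bf \cite[Theorems 5 and 6]{Sen25}}
For a stationary walk on a constant degree expander with vertex set $X$ and
$\lambda<1/4$,
\[
\Pr[|F-\E F|\geq\delta]\leq
2\exp\Big(-\Omega\Big(\frac{K\delta^2}{\log^2(K|X|)}\Big)\Big).
\]
\end{quote}
Paulin's inequality for Markov chains \cite{Pau15} has the mixing time in the
denominator instead, which is of order $\log|X|$ here. Both bounds thus lack
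the feature that makes Gillman's theorem useful, namely that it is
{\em size free}: it does not depend on $|X|$.

Size free and dimension free bounds are known for Hilbert space and for
$L_p$, $p\geq2$, by the work of Naor, Rao and Regev \cite{NRR19}, who also
asked what happens in other normed spaces. In those spaces the expected
error is itself $O(K^{-1/2})$. For $\ell_1$ and for the trace norm it can be
of order one however large $K$ is, so the fluctuations have to be controlled
on a much finer scale than the mean. Rao \cite{Rao25} treats general normed
spaces, for $K$ above a threshold that depends on the space.

This paper determines whether $F$ obeys a size free McDiarmid bound. The
answer depends on whether the states commute.

Our first result, Theorem~\ref{thm:transfer}, holds for all ensembles. It
says that any method of sampling which satisfies Bernstein's inequality for
scalars also satisfies an inequality of Talagrand's type \cite{Tal96} in
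trace norm. For a walk it gives
\[
\Pr[F>C\Delta+\delta]\leq2\exp(-c(1-\lambda)K\delta^2),
\]
where $\Delta$ is the expected error of $\lceil(1-\lambda)K\rceil$
independent samples from the same ensemble. Up to the constant $C$, this
removes every occurrence of $\log|X|$ and $\log\log|X|$ that the walk
introduces in \cite[Theorem 6]{Sen25}. The comparison holds ensemble by
ensemble, so it can be applied to one party at a time. This yields
Corollary~\ref{cor:multi}, which for product distributions is the
multipartite expander covering lemma left open in \cite{Sen25}.

Our second and main result, Theorem~\ref{thm:classical}, removes the
constant $C$ and supplies the lower tail when the states commute:
\begin{equation}
\label{eq:main}
\Pr[|F-\E F|\geq\delta]\leq2\exp(-c(1-\lambda)K\delta^2).
\end{equation}
There is no condition on $K$, $\delta$, $|X|$ or the dimension, and the
exponent has the optimal order. Special cases include the total variation
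error of the empirical distribution of a Markov chain, and the number of
distinct vertices that a walk visits. Like Sen, we excise segments of the
walk. Our segments are too short for the walk to mix. We show that they are
still long enough to make the moments of an $\ell_1$-norm behave as if it
had mixed.

Our third result, Theorem~\ref{thm:quantum}, shows that \eqref{eq:main} is
false for noncommuting states. On Ramanujan graphs, with $K$ of order
$\log|X|$, the variable $F$ can stay a constant above its mean with constant
probability, and likewise below. So the worst case loss in the exponent is
of order exactly $\log|X|$ for quantum states, and of order one for
classical states.

\section{Preliminaries}
Throughout, $X$ is a finite set, $\pi$ is a distribution on $X$ with full
support, and $\pi(f):=\sum_x\pi(x)f(x)$. For matrices, $\|\cdot\|_1$,
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Schatten norms. Vectors in
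$\R^d$ are identified with diagonal matrices. For $g:X\to\R$ we write
$\|g\|_\pi:=\pi(g^2)^{1/2}$ and $\|g\|_\infty:=\max_x|g(x)|$. For a random
variable $W$ we write $\|W\|_{L^p}:=(\E|W|^p)^{1/p}$. The letters $C,c$
denote positive universal constants which may change from line to line. We
use freely the equivalence, up to such constants, of the tail, moment and
exponential moment definitions of a centred subgaussian variable.

\begin{definition}[{\bf $\lambda$-walk}]
Let $0\leq\lambda<1$. A {\em $\lambda$-walk} is a stationary Markov chain
$x_1,x_2,\ldots$ on $X$ with marginal $\pi$, whose transition operator $P$
satisfies $\|Pg-\pi(g)\|_\pi\leq\lambda\|g\|_\pi$ for all $g$.
\end{definition}
Reversibility is not assumed. The basic example is the stationary walk on a
regular graph whose nontrivial normalised eigenvalues lie in
$[-\lambda,\lambda]$.

\begin{definition}[{\bf Bernstein sampler}]
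Let $p\geq2$ and $\kappa\geq1$ be real, and let $N$ be a positive integer. A
random sequence $x_1,\ldots,x_K$ in $X$ is a {\em $(p,N,\kappa)$-sampler}
if, for all $g:X\to\R$,
\[
\Big\|\frac1K\sum_{i=1}^Kg(x_i)-\pi(g)\Big\|_{L^p}\leq
\kappa\Big(\sqrt{\frac pN}\,\|g\|_\pi+\frac pN\|g\|_\infty\Big).
\]
\end{definition}

\begin{definition}[{\bf Independent sampling error}]
For a Hermitian matrix valued function $f$ on $X$, put
$\Delta_N(f):=\E\|N^{-1}\sum_{i=1}^Nf(y_i)-\pi(f)\|_1$, where
$y_1,\ldots,y_N$ are independent with law $\pi$.
\end{definition}

The first fact follows by conditioning on $x_j$ and $x_{j+s}$ and expanding
in an orthonormal basis.
\begin{fact}
\label{fact:corr}
Consider a $\lambda$-walk. Let $\Phi$ and $\Psi$ take values in a real
Hilbert space and be functions of $(x_i)_{i\leq j}$ and $(x_i)_{i\geq j+s}$
respectively. Then
\[
|\E\langle\Phi,\Psi\rangle-\langle\E\Phi,\E\Psi\rangle|\leq
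\lambda^s\,(\E|\Phi|^2\,\E|\Psi|^2)^{1/2}.
\]
Conversely, a stationary chain satisfying this for $s=1$ is a
$\lambda$-walk.
\end{fact}

Next is a weighted form of the usual hitting bound for expander walks; see
for example \cite{AFWZ95}.
\begin{fact}
\label{fact:product}
For a $\lambda$-walk and functions $W_j:X\to[0,B]$, we have
$\E\prod_{j=1}^kW_j(x_j)\leq\prod_{j=1}^ku_j$, where
$u_j:=\pi(W_j)+\lambda B$.
\end{fact}
Indeed, let $M_j$ be multiplication by $\sqrt{W_j}$. The expectation equals
$\langle\sqrt{W_1},(M_1PM_2)\cdots(M_{k-1}PM_k)\sqrt{W_k}\rangle_\pi$, and
$M_jPM_{j+1}$ has norm at most
$\sqrt{\pi(W_j)\pi(W_{j+1})}+\lambda B\leq\sqrt{u_ju_{j+1}}$.

We need the scalar Bernstein inequality of Jiang, Sun and Fan
\cite[Theorem 1.1]{JSF18}.
\begin{fact}
\label{fact:bernstein}
For a $\lambda$-walk, a function $g$ with $\pi(g)=0$, and $u>0$,
\[
\Pr\Big[\frac1K\sum_{i=1}^Kg(x_i)>u\Big]\leq
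\exp\Big(-\frac{(1-\lambda)Ku^2}{4\|g\|_\pi^2+10\|g\|_\infty u}\Big).
\]
\end{fact}
Integrating the two tails shows that $K$ samples of a $\lambda$-walk form a
$(p,\lceil(1-\lambda)K\rceil,C)$-sampler for every $p\geq2$. When
$(1-\lambda)K<1$ this is trivial. Also, for even $p$, any $p$-wise
independent sequence with marginals $\pi$ is a $(p,K,C)$-sampler, because
its $p$th moments are those of independent samples.

The last fact is Sen's multipartite covering lemma \cite{Sen24}, as stated in
\cite[Fact 3]{Sen25} and specialised to product distributions. It is used
only to translate our bounds into rates. Here $I_2^\epsilon(A:M)$ is the
minimum of $2\log\|\beta^{-1/4}\alpha\beta^{-1/4}\|_2$, with
$\beta=\rho^A\otimes\rho^M$, over subnormalised states $\alpha$ supported on
the support of $\beta$ with $\|\alpha-\rho^{AM}\|_1\leq\epsilon$.
\begin{fact}
\label{fact:sen}
Let states on $M$ be indexed by $X_1\times\cdots\times X_k$, with
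distribution $\pi_1\times\cdots\times\pi_k$ and mean $\rho$. Let party $i$
draw $N_i$ samples from $\pi_i$, all samples being independent. Suppose that
$\sum_{i\in S}\log N_i>I_2^\epsilon(X_S:M)+\log\epsilon^{-2}$ for all
nonempty $S\subseteq[k]$. Then the average state over the grid of samples
has expected trace distance less than $2(3^k-1)\epsilon$ from $\rho$.
\end{fact}

\section{Trace norm concentration from scalar concentration}
We first show that a small value of $\Delta_N(f)$ forces $f$ to be the sum
of a small part and a Euclidean part. This is a noncommutative Rosenthal
inequality in $L_1$, of the kind studied by Junge and Xu \cite{JX08}. We
claim no novelty for it, but give a short proof by the truncation method of
Haagerup and Musat \cite{HM07}.

\begin{lemma}
\label{lem:structure}
Let $f$ be Hermitian matrix valued with $\pi(f)=0$. There are a function
$\alpha:X\to[0,\infty)$ and vectors $v_x$ in a Euclidean space with
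\[
\pi(\alpha)+\sqrt{\pi(|v|^2)/N}\leq8\Delta_N(f)
\]
and the following property. For each Hermitian $T$ with $\|T\|_\infty\leq1$
there is a vector $h_T$, $|h_T|\leq1$, such that
$|\Tr[Tf(x)]-\langle h_T,v_x\rangle|\leq\alpha(x)$ for all $x$.
\end{lemma}
\begin{proof}
Define a norm on Hermitian valued functions by
\[
[f]:=\min_\phi\Big\{\pi\big(\|f-(\phi+\phi^\dag)/2\|_1\big)+
N^{-1/2}\Tr\big[\pi(\phi^\dag\phi)^{1/2}\big]\Big\},
\]
where $\phi$ ranges over all matrix valued functions. The last trace is the
trace norm of the block column with entries $\sqrt{\pi(x)}\phi(x)$. Hence,
under the pairing $\pi(\Tr[fg])$, the dual unit ball consists of the
Hermitian valued $g$ with $g(x)^2\leq I$ for all $x$ and $N\pi(g^2)\leq I$.
Choose such a $g$ with $[f]=\pi(\Tr[fg])$.

Let $y_i\sim\pi$ and uniform signs $\varepsilon_i$ be independent. Put
$g_i:=g(y_i)$, $Z:=\sum_{i=1}^N\varepsilon_ig_i$ and
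$Z':=Z-\varepsilon_1g_1$. Then $\E Z'^2\leq I$, and with indices running
over $2,\ldots,N$,
\[
\E Z'^4=\sum_i\E g_i^4+
\sum_{i\neq j}\E[g_i^2g_j^2+g_ig_j^2g_i+g_ig_jg_ig_j]\leq4I.
\]
Here each of the first three sums is at most $I$. The fourth is at most the
third, by $A^2+A^{\dag2}\leq AA^\dag+A^\dag A$ for $A=g_ig_j$. The expansion
of $\E[Z^4|y_1]$ consists of $g_1^4$, $\E Z'^4$ and six terms of degree two
in $Z'$, each of norm at most one. So $\E[Z^4|y_1]\leq11I$.

Let $S$ be obtained from $Z$ by clipping its eigenvalues to $[-2,2]$, and
put $W:=Z-S$. Then $W^2\leq Z^4/64$. Let $g'(x):=\E[\varepsilon_iW|y_i=x]$,
which by symmetry does not depend on $i$. We have
$g'(x)^2\leq\E[W^2|y_1=x]\leq I/4$. Expanding
$\E(W-\sum_i\varepsilon_ig'(y_i))^2\geq0$ gives
$N\pi(g'^2)\leq\E W^2\leq I/4$. Thus $2g'$ lies in the dual unit ball. Since
$\E[\varepsilon_iS|y_i]=(g-g')(y_i)$, symmetrisation gives
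\[
[f]=\E\Tr\Big[S\cdot\frac1N\sum_i\varepsilon_if(y_i)\Big]+\pi(\Tr[fg'])
\leq4\Delta_N(f)+\frac{[f]}2 .
\]
Therefore $[f]\leq8\Delta_N(f)$.

Take the minimising $\phi$. Put $\alpha:=\|f-(\phi+\phi^\dag)/2\|_1$ and
write $\pi(\phi^\dag\phi)^{1/2}=a\sigma$, with $a\geq0$ and $\sigma$ a density
matrix. Every $\phi(x)$ vanishes on the kernel of $\sigma$. With the inner
product $\mathrm{Re}\Tr[A^\dag B]$, set $v_x:=\phi(x)\sigma^{-1/2}$ and
$h_T:=T\sigma^{1/2}$, the inverse being taken on the support. Then
$|h_T|\leq1$, $\pi(|v|^2)=a^2$ and
$\langle h_T,v_x\rangle=\Tr[T(\phi(x)+\phi(x)^\dag)/2]$.
\end{proof}

The next lemma controls all the tests $T$ at once. Perturbing a test vector
by a Gaussian is the PAC-Bayesian device of Catoni and Giulini \cite{CG17},
and is close to the inner product protocol of \cite{KNR99}. We use it with a
single scalar moment inequality in place of independence.

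\begin{lemma}
\label{lem:smooth}
Let $x_1,\ldots,x_K$ be a $(p,N,\kappa)$-sampler and put
$\mu(g):=K^{-1}\sum_ig(x_i)-\pi(g)$. Let $\mathcal G$ be a class of functions
with $\|g\|_\infty\leq b$ and $\|g\|_\pi\leq w$. Suppose that
$|g(x)-\langle h_g,v_x\rangle|\leq\alpha(x)$ for all $g\in\mathcal G$ and all
$x$, where $|h_g|\leq1$ and $\pi(|v|^2)\leq N\nu^2$. Then
\[
\Big\|\sup_{g\in\mathcal G}|\mu(g)|\Big\|_{L^p}\leq
C\kappa\big(\pi(\alpha)+\nu+w\sqrt{p/N}+bp/N\big).
\]
\end{lemma}
\begin{proof}
We may assume $\nu>0$. Put $s:=\sqrt{p/N}$, $r:=\nu/s^2$ and $B:=b+r$, so
that $s^2B=s^2b+\nu$. For a vector $z$, define $\xi_z(x)$ as follows. Take
$\langle z,v_x\rangle/\sqrt p$, move it towards zero by $\alpha(x)$, stopping
at zero, and clip the result to $[-B,B]$.

Let $G$ be a standard Gaussian vector independent of the samples, and put
$\zeta_x:=\langle G,v_x\rangle/\sqrt p$. Fix $g\in\mathcal G$ and let
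$a:=\sqrt p\,h_g$. Using $(|\zeta|-r)_+\leq\zeta^2/(4r)$, we get
\begin{equation}
\label{eq:xi}
|\xi_{a+G}(x)|\leq|g(x)+\zeta_x|,\qquad
|\xi_{a+G}(x)-g(x)-\zeta_x|\leq2\alpha(x)+\frac{\zeta_x^2}{4r}.
\end{equation}
Hence $|\E_G\xi_{a+G}-g|\leq\beta$ pointwise, where
$\beta:=\min\{2\alpha+|v|^2/(4pr),\,2B\}$ does not depend on $g$. It follows
that
\begin{equation}
\label{eq:split}
|\mu(g)|\leq\E_G|\mu(\xi_{a+G})|+|\mu(\beta)|+2\pi(\beta).
\end{equation}
Here $\pi(\beta)\leq2\pi(\alpha)+\nu/4$, and the sampler property gives
\[
\|\mu(\beta)\|_{L^p}\leq\kappa\big(s\sqrt{2B\pi(\beta)}+2s^2B\big)
\leq\kappa(\pi(\beta)+3s^2B).
\]

For the first term of \eqref{eq:split}, define
\[
R(z):=s\|\xi_z\|_\pi+s^2B,\qquad Y(z):=|\mu(\xi_z)|/R(z),\qquad
U:=(\E_GY(G)^p)^{1/p}.
\]
The variable $U$ does not depend on $g$, and $\|U\|_{L^p}\leq\kappa$ by the
sampler property and Fubini's theorem. The density of $a+G$ with respect to
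$G$ has $L^q$-norm $e^{(q-1)|a|^2/2}$. H\"older's inequality with
$q=3p/(3p-4)$, together with $|a|^2\leq p$, gives
$\E_GY(a+G)^{4/3}\leq e^2U^{4/3}$. By \eqref{eq:xi} and
$\E_G\|\zeta\|_\pi^4\leq3(\E_G\|\zeta\|_\pi^2)^2$, we also have
$(\E_GR(a+G)^4)^{1/4}\leq sw+s^2b+3\nu$. One more use of H\"older's
inequality shows that, for all $g\in\mathcal G$ simultaneously,
\[
\E_G|\mu(\xi_{a+G})|\leq e^{3/2}U\,(sw+s^2b+3\nu).
\]
Take the supremum over $g$ in \eqref{eq:split}, and then the $L^p$-norm.
\end{proof}

\begin{theorem}[{\bf Scalar to trace norm transference}]
\label{thm:transfer}
Let $x_1,\ldots,x_K$ be a $(p,N,\kappa)$-sampler, and let $f$ map $X$ to
Hermitian matrices of any finite dimension. Put
$b:=\max_x\|f(x)-\pi(f)\|_1$ and $w^2:=\max_T\Var_\pi(\Tr[Tf])$, where $T$
ranges over Hermitian matrices with $\|T\|_\infty\leq1$. Then
\[
\bigg\|\,\Big\|\frac1K\sum_{i=1}^Kf(x_i)-\pi(f)\Big\|_1\bigg\|_{L^p}\leq
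C\kappa\Big(\Delta_N(f)+w\sqrt{\frac pN}+b\,\frac pN\Big).
\]
\end{theorem}
\begin{proof}
Subtract $\pi(f)$ from $f$. The trace norm is the supremum of $|\mu(g)|$ over
the functions $g=\Tr[Tf]$. Apply Lemma~\ref{lem:smooth} to this class, with
the data given by Lemma~\ref{lem:structure}.
\end{proof}

For $1\times1$ matrices the conclusion gives back the hypothesis up to a
constant, so the hypothesis cannot be weakened. As an example, take $t$
ensembles of states and a codebook that is $2\lceil\ln2t\rceil$-wise
independent. The largest of the $t$ covering errors has expectation at most
$C(\Delta+\sqrt{\ln(2t)/K})$, where $\Delta$ is the largest of their errors
$\Delta_K$. A classical asymptotic covering lemma for such codebooks appears
in \cite{RNB23}.

\begin{corollary}[{\bf Multipartite expander soft covering}]
\label{cor:multi}
Take an ensemble with product distribution as in Fact~\ref{fact:sen}. Let
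party $i$ draw $K_i$ samples from a $\lambda_i$-walk with marginal $\pi_i$,
independently of the other parties. Let $F$ be the trace distance from
$\rho$ of the average state over the grid of samples. Let $\Delta$ be the
expectation of this distance when party $i$ instead draws
$N_i:=\lceil(1-\lambda_i)K_i\rceil$ independent samples. Then for
$\delta>0$,
\[
\Pr[F>C^k\Delta+\delta]\leq2\exp\big(-C^{-k}\delta^2\min_iN_i\big).
\]
Under the rate conditions of Fact~\ref{fact:sen}, $\Delta<2(3^k-1)\epsilon$.
\end{corollary}
\begin{proof}
Let $L_i$ denote averaging over the $i$th walk, and $Y_i$ averaging over
$N_i$ independent samples. Suppose $f$ is a function on $X_i$ with
$\|f(x)\|_1\leq2$. We have $\|\pi_i(f)\|_1\leq\E\|Y_if\|_1$ and
$\Delta_{N_i}(f)\leq2\E\|Y_if\|_1$. So Theorem~\ref{thm:transfer} gives
\begin{equation}
\label{eq:oneparty}
\big\|\,\|L_if\|_1\big\|_{L^p}\leq C\big(\E\|Y_if\|_1+\sqrt{p/N_i}\big),
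\end{equation}
the case $p>N_i$ being trivial.

Now let $f:=\rho_{x_1\ldots x_k}-\rho$ and
$F_j:=\E_{Y}\|Y_1\cdots Y_jL_{j+1}\cdots L_kf\|_1$, so that $F_0=F$ and
$F_k=\Delta$. A finite average of trace norms is the trace norm of a block
diagonal matrix. Hence \eqref{eq:oneparty} applies to $F_{j-1}$ as a function
of the $j$th walk, with the later walks held fixed. This gives
$\|F_{j-1}\|_{L^p}\leq C(\|F_j\|_{L^p}+\sqrt{p/N_j})$. Iterating,
$\|F\|_{L^p}\leq C^k(\Delta+\sqrt{p/\min_iN_i})$ for all $p\geq2$. Markov's
inequality finishes the proof.
\end{proof}

\section{A size free McDiarmid bound for commuting states}
Call a stationary Markov chain {\em normalised} if the inequality of
Fact~\ref{fact:corr} holds with $e^{-(s-1)}$ in place of $\lambda^s$. In
words, omitting $t$ samples leaves a correlation of at most $e^{-t}$.

For the four lemmas below, fix a normalised chain and $f:X\to\R^d$ with
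$\|f(x)\|_1\leq1$. The coordinates of $f$ are written $f_\omega$. For an
offset $Z\in\R^d$, put
\[
F_n:=\Big\|Z+\sum_{i=1}^nf(x_i)\Big\|_1,\qquad D_n:=F_n-\E F_n .
\]
Note that $|D_n|\leq2n$. Define
\[
v(n):=\sup\|D_{n'}\|_{L^2},\qquad
a(\theta,n):=\sup\,\ln\E e^{\pm\theta D_{n'}},
\]
where the suprema are over all offsets, all $n'\leq n$ and both signs. The
function $a$ is nondecreasing in $\theta\geq0$ and in $n$. By
{\em small $\theta$} we mean $0<\theta\leq\theta_0$ for a universal
$\theta_0$.

Suppose $[n]$ is cut into $m$ intervals, possibly empty, of length at most
$n_0$. Let $F^\ind$ be defined like $F_n$, but with an independent copy of
the chain on each interval, and put $D^\ind:=F^\ind-\E F^\ind$. Reveal the
intervals one at a time. Each martingale increment is an average, over
offsets, of variables of the form $D_{n'}$ with $n'\leq n_0$. Jensen's
inequality therefore gives
\begin{equation}
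\label{eq:ind}
\|D^\ind\|_{L^2}^2\leq m\,v(n_0)^2,\qquad
\ln\E e^{\pm\theta D^\ind}\leq m\,a(\theta,n_0).
\end{equation}

Our excision lemma compares the chain with these independent pieces. The
length of each excised segment depends on the moment being estimated and not
on $|X|$.

\begin{lemma}[{\bf Excision for moments}]
\label{lem:excision}
For every even $q\geq2$ and every $s\geq0$,
\[
\|F_n-\E F^\ind\|_{L^q}\leq
\|D^\ind\|_{L^q}+2mq\lceil\ln(6m)+s\rceil+ne^{-s}.
\]
The right hand side bounds $\|D_n\|_{L^2}$ if $q=2$, and twice the right hand
side bounds $\|D_n\|_{L^q}$ in general.
\end{lemma}
\begin{proof}
Let $\chi_u$ be the indicator of $[0,u]$ if $u\geq0$, and minus the indicator
of $[u,0]$ otherwise. For real $z,u,u'$ we have
\begin{equation}
\label{eq:schoenberg}
|z+u+u'|-|z+u|-|z+u'|+|z|=2\int_\R\chi_u(y)\,\chi_{u'}(-z-y)\,dy .
\end{equation}
This is the identity behind Schoenberg's embedding of the square root of the
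$\ell_1$ metric in Hilbert space \cite{Sch38}. Sum it over the coordinates.
For $U,V\in\R^d$ of $\ell_1$-norm at most $n$, we get
\[
\|Z+U+V\|_1-\E F^\ind=\alpha(U)+\beta(V)+2\langle\phi(U),\psi(V)\rangle .
\]
Here $\alpha(U):=\|Z+U\|_1-\E F^\ind$ and $\beta(V):=\|Z+V\|_1-\|Z\|_1$
satisfy $|\alpha|\leq2n$ and $|\beta|\leq n$, and
$|\phi|^2,|\psi|^2\leq n$. So the left hand side equals
$\langle\Phi(U),\Psi(V)\rangle$, where
\[
\Phi:=(\alpha/\sqrt n,\ \sqrt n,\ \sqrt2\phi),\quad
\Psi:=(\sqrt n,\ \beta/\sqrt n,\ \sqrt2\psi),\quad
|\Phi|^2\leq7n,\quad|\Psi|^2\leq4n .
\]
Its $q$th power is $\langle\Phi(U)^{\otimes q},\Psi(V)^{\otimes q}\rangle$.

Put $t:=q\lceil\ln(6m)+s\rceil$. Delete the last $t$ samples of each
interval, or the whole interval if it is shorter. Let $A_j$ be the sum of $f$
over what remains of interval $j$, and put
$G:=\|Z+\sum_jA_j\|_1-\E F^\ind$.

For $j=1,\ldots,m-1$ in turn, make interval $j$ independent of the later
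ones. At step $j$, condition on the earlier intervals, which are already
independent of the rest. Take $U=\sum_{i\leq j}A_i$ and $V=\sum_{i>j}A_i$.
Either $U$ is now constant, or $t$ omitted samples separate it from $V$. As
the chain is normalised, $\E G^q$ changes by at most $e^{-t}(6n)^q$. So the
$L^q$-norms of $G$ under the chain and under independent intervals differ by
at most $6n(me^{-t})^{1/q}\leq ne^{-s}$. Deleting the samples and restoring
them costs at most $2mt$ in total.

The last sentence holds because the mean minimises the $L^2$ distance to a
constant, and minimises the $L^q$ distance up to a factor of two.
\end{proof}

The first use of the lemma is a dyadic recursion for the variance, in the
style of Ibragimov's treatment of weakly dependent sums \cite{Ibr75}.

\begin{lemma}[{\bf Short walks}]
\label{lem:short}
For all $n$, $v(n)\leq C\sqrt n$. For small $\theta$ and
$1\leq\ell\leq\theta^{-3/2}$, we have $a(\theta,\ell)\leq C\theta^2\ell$.
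\end{lemma}
\begin{proof}
Lemma~\ref{lem:excision} with $m=q=2$ and $s=\ln(2n)$, together with
\eqref{eq:ind}, gives $v(2n)\leq\sqrt2\,v(n)+C\ln(2n)$. Since
$\sum_kk2^{-k/2}$ converges, $2^{-k/2}v(2^k)$ is bounded. This proves the
first claim.

Let $n'\leq\ell$ and $m:=\lceil\sqrt\ell\rceil$. Cut $[n']$ into $m$
intervals of length at most $m$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$, the
first claim gives $a(1/(2m),m)\leq C/m$. By \eqref{eq:ind},
$\E e^{|D^\ind|/(2m)}\leq C$, and so $\|D^\ind\|_{L^q}\leq Cq\sqrt\ell$.
Lemma~\ref{lem:excision} with $s=\ln\ell$ now gives
$\|D_{n'}\|_{L^q}\leq Cq\sqrt\ell\ln(2\ell)$ for even $q$, and hence for all
$q\geq1$. Expanding the exponential,
\[
\E e^{\pm\theta D_{n'}}\leq1+\frac{\theta^2v(\ell)^2}2+
\sum_{q\geq3}\big(C\theta\sqrt\ell\ln(2\ell)\big)^q\leq1+C\theta^2\ell .
\]
The last step holds because $\theta\sqrt\ell\ln^3(2\ell)\to0$ as
$\theta\to0$, uniformly for $\ell\leq\theta^{-3/2}$.
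\end{proof}

Repeating the excision at every scale up to $n$ would lose a factor that
grows with $n$. The next lemma crosses the intermediate scales in one step.
It applies when each coordinate is so rarely nonzero that distant parts of
the walk hardly interact.

\begin{lemma}[{\bf Sparse coordinates}]
\label{lem:sparse}
Let $\theta$ be small. If $\pi(f_\omega\neq0)\leq\theta^5/n$ for every
$\omega$, then $a(\theta,n)\leq C(1+\theta^2n)$.
\end{lemma}
\begin{proof}
The hypothesis is inherited by shorter walks, so it suffices to treat length
$n$. Put $\ell:=\lfloor\theta^{-1}\ln(1/\theta)\rfloor$ and
$t:=\lceil6\ln(1/\theta)\rceil$. Cut $[n]$ alternately into blocks of length
$\ell$ and gaps of length $t$, starting with a block and allowing the last
piece to be shorter. The number $k$ of blocks satisfies $k\ell\leq n+\ell$.
The gaps contain at most $nt/\ell\leq C\theta n$ samples.

Extend the last block to full length if necessary. The successive blocks then
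form a $\theta^6$-walk, by Fact~\ref{fact:corr}. Also
$e^{4\theta\ell}\leq\theta^{-4}$. So if $W_j\in[0,e^{4\theta\ell}]$ is a
function of block $j$, Fact~\ref{fact:product} gives
\begin{equation}
\label{eq:blocks}
\E\prod_{j=1}^kW_j\leq\prod_{j=1}^k(\E W_j+\theta^2).
\end{equation}

Let $A_j$ be the sum of $f$ over block $j$, before the extension, and put
\[
h_j:=\|Z+A_j\|_1-\|Z\|_1,\qquad
O:=\sum_\omega\Big(\sum_j|A_{j\omega}|-\max_j|A_{j\omega}|\Big).
\]
In each coordinate, single out the block with the largest entry and apply the
triangle inequality to the others. This shows that
\begin{equation}
\label{eq:additive}
\Big|F_n-\|Z\|_1-\sum_jh_j\Big|\leq C\theta n+2O .
\end{equation}
Apply \eqref{eq:blocks} with $W_j=e^{\pm2\theta(h_j-\E h_j)}$, and bound
$\E W_j$ by Lemma~\ref{lem:short}. We get
\begin{equation}
\label{eq:h}
\ln\E\exp\Big(\pm2\theta\sum_j(h_j-\E h_j)\Big)\leq Ck\theta^2\ell .
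\end{equation}

To bound the overlap $O$, let $E_j:=\{(\omega,y):0<y<|A_{j\omega}|\}$. Write
$|\cdot|$ for the product of counting measure and Lebesgue measure. Then
$|E_j|\leq\ell$ and $O=\sum_j|E_j|-|\bigcup_jE_j|$. Let $\Theta$ be an
independent Poisson process of intensity $4\theta$ on $[d]\times(0,\ell)$,
and put
\[
W_j:=e^{4\theta|E_j|}\,\mathbf 1[\Theta\cap E_j=\emptyset].
\]
For $J\subseteq[k]$ we have $\E_\Theta\prod_{j\in J}W_j=e^{4\theta O_J}$,
where $O_J\leq O$ is the overlap of the blocks in $J$. Apply
\eqref{eq:blocks} for fixed $\Theta$, expand the product on its right hand
side, and average over $\Theta$. Writing $\E^\ind$ for expectation with
independent blocks, we obtain
\[
\E e^{4\theta O}\leq\sum_{J\subseteq[k]}\theta^{2(k-|J|)}\,
\E^\ind e^{4\theta O_J}\leq(1+\theta^2)^k\,\E^\ind e^{4\theta O}.
\]
Now $O=\sum_j|E_j\cap U_j|$, where $U_j:=\bigcup_{i<j}E_i$ has measure at
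most $n$. A fixed point lies in $E_j$ with probability at most
$\ell\theta^5/n$. Using $e^u\leq1+ue^u$ for $u\geq0$,
\[
\E^\ind\big[e^{4\theta|E_j\cap U_j|}\,\big|\,E_1,\ldots,E_{j-1}\big]\leq
1+4\theta\cdot\theta^{-4}\cdot\ell\theta^5=1+4\theta^2\ell .
\]
Hence $\ln\E e^{4\theta O}\leq5k\theta^2\ell$.

Combine this with \eqref{eq:additive} and \eqref{eq:h} by the Cauchy-Schwarz
inequality, and note that $k\theta^2\ell\leq1+\theta^2n$. For the constant
$u:=\|Z\|_1+\sum_j\E h_j$, we get
$\ln\E e^{\pm\theta(F_n-u)}\leq C(1+\theta^2n)$. By Jensen's inequality the
same quantity bounds $\theta|\E F_n-u|$, and the lemma follows.
\end{proof}

\begin{lemma}[{\bf Lengthening the walk}]
\label{lem:lengthen}
Let $\theta$ be small and $n_0\leq n\leq2\theta^{-1/2}n_0$. Then
\[
a(\theta/6,n)\leq\frac{2n}{n_0}\,a(\theta,n_0)+\theta^2n+3 .
\]
\end{lemma}
\begin{proof}
Cut a walk of length $n'\leq n$ into
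$m:=\lceil n/n_0\rceil\leq3\theta^{-1/2}$ intervals of length at most $n_0$.
Apply Lemma~\ref{lem:excision} with $s=\ln(1/\theta)$. Since $\theta$ is
small, for every even $q\geq2$ we have
\[
\|D_{n'}\|_{L^q}\leq2\|D^\ind\|_{L^q}+\frac q{10\theta}+2\theta n .
\]
Sum the power series of $\cosh$, using $(x+y+z)^q\leq3^q(x^q+y^q+z^q)$ and
then \eqref{eq:ind}:
\[
\E\cosh(\theta D_{n'}/6)\leq\E\cosh(\theta D^\ind)+
\sum_{q\geq2}\frac{(q/20)^q}{q!}+\cosh(\theta^2n)
\leq e^{m\,a(\theta,n_0)}+1+e^{\theta^2n}.
\]
The claim follows from $e^{\pm u}\leq2\cosh u$ and $m\leq2n/n_0$.
\end{proof}

We can now prove the main theorem. Theorem~\ref{thm:transfer} disposes of the
frequent values of $f$. What remains is sparse enough that a bounded number
of applications of Lemma~\ref{lem:lengthen} suffices.

\begin{theorem}[{\bf Size free McDiarmid bound for $\ell_1$}]
\label{thm:classical}
Consider a $\lambda$-walk, a function $f:X\to\R^d$ with $\|f(x)\|_1\leq1$ for
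all $x$, and $Z\in\R^d$. Put $H:=\|Z+\sum_{i=1}^Kf(x_i)\|_1$. Then for all
$u>0$,
\[
\Pr[|H-\E H|\geq u]\leq2\exp\Big(-\frac{c(1-\lambda)u^2}K\Big).
\]
\end{theorem}
\begin{proof}
We claim that for a normalised chain and all $p\geq2$,
\begin{equation}
\label{eq:claim}
\|D_n\|_{L^p}\leq C\sqrt{pn}.
\end{equation}
This implies the theorem. Indeed, let $r:=\lceil1/(1-\lambda)\rceil$. Group
the samples into $n:=\lfloor K/r\rfloor$ consecutive tuples of length $r$,
and discard the remaining ones, which number at most
$\min\{r,K\}\leq\sqrt{rK}$. The tuples form a normalised chain, because
$\lambda^r\leq1/e$. Apply \eqref{eq:claim} to the average of $f$ over a
tuple, with offset $Z/r$. This gives $\|H-\E H\|_{L^p}\leq C\sqrt{prK}$ for
all $p\geq2$, as required.

To prove \eqref{eq:claim}, put $\theta:=\sqrt{p/n}$. We may assume that
$\theta$ is small, since otherwise $|D_n|\leq2n$ suffices. Write
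$f=f'+f''$, where
\[
f'_\omega:=f_\omega\,\mathbf 1\big[\,|f_\omega|\leq p\,\pi(|f_\omega|)\big].
\]
Both parts have $\ell_1$-norm at most one everywhere.

We have $\|f'_\omega\|_\pi\leq\sqrt p\,\pi(|f_\omega|)$. Summing over
$\omega$ gives $\Delta_N(f')\leq\sqrt{p/N}$ for every $N$. The odd numbered
samples form a $(1/e)$-walk, and so do the even numbered ones. Applying
Theorem~\ref{thm:transfer} to each,
\[
\bigg\|\,\Big\|\sum_{i=1}^nf'(x_i)-n\pi(f')\Big\|_1\bigg\|_{L^p}\leq
C(\sqrt{pn}+p)\leq C\sqrt{pn}.
\]
So we may absorb $n\pi(f')$ into the offset and replace $f$ by $f''$. By
Markov's inequality, $\pi(f''_\omega\neq0)\leq1/p$ for every $\omega$.

Let $n_0:=\max\{\lceil\theta^{-2}\rceil,\lfloor\theta^5p\rfloor\}$. Since
$n=p\theta^{-2}$, we have $n_0\leq n\leq2\theta^{-7}n_0$. Moreover
\[
a(\theta/6,n_0)\leq C\theta^2n_0 .
\]
If $n_0=\lfloor\theta^5p\rfloor$, this follows from Lemma~\ref{lem:sparse}.
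If $n_0=\lceil\theta^{-2}\rceil$, it follows from Lemma~\ref{lem:short} with
$\ell=\lfloor\theta^{-3/2}\rfloor$ and one application of
Lemma~\ref{lem:lengthen}.

Define $n_{j+1}:=\min\{n,\lceil\theta^{-1/2}\rceil n_j\}$, so that
$n_{15}=n$. For $j=0,\ldots,14$, apply Lemma~\ref{lem:lengthen} with
parameter $6^{-j-1}\theta$ to pass from $n_j$ to $n_{j+1}$. The additive
constants are absorbed because $\theta^2n_j\geq1$. We obtain
$a(6^{-16}\theta,n)\leq C\theta^2n=Cp$. Hence
$\|D_n\|_{L^p}\leq Cp/\theta=C\sqrt{pn}$, which is \eqref{eq:claim}.
\end{proof}

The order of the exponent is optimal already for $d=1$. Take the symmetric
chain on $\{\pm1\}$ with second eigenvalue $\lambda$, and let $f(x)=x$ and
$Z=K$. Then $\Var H\sim K(1+\lambda)/(1-\lambda)$ as $K\to\infty$.

Taking $f(x)$ to be the unit vector $e_x$ and $Z=-K\pi$ gives the bound for
the total variation error of the empirical distribution. Taking
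$Z=-(1,\ldots,1)$ instead gives it for the number of distinct vertices
visited, which equals $(K+|X|-H)/2$. For soft covering we get the following
expander analogue of \cite[Theorem 1]{Sen25}, whose case $k=1$ is
\eqref{eq:main}.

\begin{corollary}
\label{cor:classical}
In the setting of Corollary~\ref{cor:multi}, suppose that all the states
commute. Then
\[
\Pr[|F-\E F|\geq\delta]\leq
2\exp\bigg(-\frac{c\,\delta^2}{\sum_{i=1}^k((1-\lambda_i)K_i)^{-1}}\bigg).
\]
\end{corollary}
\begin{proof}
Diagonalise the states simultaneously and reveal the walks one at a time.
With the other walks fixed, $K_iF$ has the form treated in
Theorem~\ref{thm:classical}. By Jensen's inequality, the conditional
exponential moment of the $i$th martingale increment at any $\theta\in\R$ is
at most $\exp(C\theta^2/((1-\lambda_i)K_i))$. Multiply these bounds and
optimise over $\theta$.
\end{proof}

\section{Failure of the McDiarmid bound for noncommuting states}
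Identity \eqref{eq:schoenberg} says that two summands inside an $\ell_1$-norm
interact only through an inner product. Inside a trace norm they can also
interact by commuting or anticommuting, and this pattern can be prescribed
arbitrarily. A related phenomenon is the failure of Krivine-Maurey stability
for noncommutative $L_1$ spaces \cite{MN97}. We use the pattern to let two
samples detect a marked vertex on the path between them.

\begin{theorem}[{\bf No size free bound for quantum states}]
\label{thm:quantum}
There are universal constants $c_0>0$ and $K_0$ with the following property.
Let $K\geq K_0$, and let $X$ be the vertex set of a regular graph of degree
at least $4$ and girth greater than $2K$. Then there are density matrices
$\rho_x$, of dimension $200K\cdot2^{|X|}$, such that for the stationary walk
the variable $F$ in \eqref{eq:F} satisfies
\[
\Pr[F\geq\E F+c_0]\geq c_0\qquad\mbox{and}\qquad\Pr[F\leq\E F-c_0]\geq c_0 .
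\]
\end{theorem}
\begin{proof}
Put $\eta:=1/200$, $B:=K/\eta$ and $D:=2^{|X|}$. The girth condition gives
$|X|\geq3^K$. We choose the ensemble at random. Give each vertex $x$ a
uniform {\em bin} $h(x)\in[B]$, and {\em mark} it with probability $1/K$, all
independently.

Call distinct vertices $x,y$ {\em linked} if they are joined by a path of
length at most $K$ that contains a marked vertex. By the girth condition,
there is at most one path of such length between them. Order the vertices and
attach a qubit to each. Let $U_x$ be the product of the Pauli matrix
$\sigma_1$ on qubit $x$ with the Pauli matrices $\sigma_3$ on all qubits
$y<x$ linked to $x$. Each $U_x$ is Hermitian and squares to $I$. Two of them
anticommute if their vertices are linked, and commute otherwise. Every
nonempty product of distinct $U_x$ has trace zero. Define
\[
\rho_x:=\ketbra{h(x)}\otimes\frac{I+U_x}D,\qquad
\rho^\circ:=\frac{I}{BD}.
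\]

For $x\neq y$, the expectation of
$\Tr[(\rho_x-\rho^\circ)(\rho_y-\rho^\circ)]$ over the bins is zero. For
$x=y$ this trace is at most $2/D$. Hence
\begin{equation}
\label{eq:mean}
\E\|\rho-\rho^\circ\|_1\leq\sqrt{BD}\,\big(\E\|\rho-\rho^\circ\|_2^2\big)^{1/2}
\leq\sqrt{2B/|X|},
\end{equation}
which tends to zero as $K\to\infty$. Let $F^\circ$ be defined like $F$, with
$\rho^\circ$ in place of $\rho$. The trace distance between two states is
twice the trace of the positive part of their difference. So
\[
F^\circ=\frac2B\sum_{b=1}^Bt_b,\qquad
t_b:=\frac1D\Tr\big[(I-200H_b)_+\big]\in[0,1],\qquad
H_b:=\sum_{i:\,h(x_i)=b}(I+U_{x_i}).
\]
If bin $b$ contains no visited vertex then $t_b=1$, and if it contains
exactly one then $t_b=1/2$. Suppose it contains exactly two, $x$ and $y$. If
they are not linked then $t_b=1/4$. If they are linked then
$H_b\geq2I+U_x+U_y\geq(2-\sqrt2)I$, and so $t_b=0$. These values do not
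depend on how often the vertices are visited.

The edges traversed by the walk form a tree, which contains the short path
between any two visited vertices. The spectrum of $H_b$ is determined by the
traces of its powers, and hence by the visit counts and the commutation
relations. So, given the walk, $F^\circ$ depends only on the bins and marks
of the visited vertices.

At each step the distance from $x_1$ increases with conditional probability
at least $3/4$. With probability $1-o(1)$ the tree therefore contains a path
with at least $K/3$ vertices. Call such a walk {\em long}, fix one, and cut
the path into three consecutive pieces of at least $K/10$ vertices each.
Consider two events for the marks. The event $M_0$ that no visited vertex is
marked has probability at least $1/4$. The event $M_1$ that the middle piece
contains a mark has probability at least $1-e^{-1/10}>0.09$. On $M_0$ no pair
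of visited vertices is linked. On $M_1$ at least $K^2/100$ pairs are linked.

A given pair shares a bin containing no other visited vertex with probability
at least $(1-\eta)/B$. The expected number of bins with three or more visited
vertices is at most $K^3/(6B^2)$. Thus the expectation of $F^\circ$ over the
bins is larger for any marks in $M_0$ than for any marks in $M_1$, by at
least
\[
\frac2B\Big(\frac14\cdot\frac{K^2}{100}\cdot\frac{1-\eta}B-
\frac{K^3}{6B^2}\Big)=\eta^3(1-\eta)-\frac{\eta^3}3\geq\frac{\eta^3}2 .
\]
By Jensen's inequality, for a long walk and every real $u$, the expectation
of $|F^\circ-u|$ over bins and marks is at least $0.045\eta^3$.

Now run two independent walks with the same ensemble, and denote the
quantities for the second by a tilde. With probability at least
$1-o(1)-K^2/|X|$, the first walk is long and the two share no vertex. Given
two such walks, $F^\circ$ and $\tilde F^\circ$ are independent. So
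$\E|F^\circ-\tilde F^\circ|\geq0.04\eta^3$ for large $K$, and
\eqref{eq:mean} gives $\E|F-\tilde F|\geq0.03\eta^3$.

Fix bins and marks for which this inequality holds with the expectation taken
over the walks alone. Put $c_0:=\eta^3/400$. Then $\E|F-\E F|\geq6c_0$. So
the positive and negative parts of $F-\E F$ both have expectation at least
$3c_0$. Both are at most $2$, so each exceeds $c_0$ with probability at least
$c_0$.
\end{proof}

The nonbipartite Ramanujan graphs of degree $74$ constructed in \cite{LPS88}
have $\lambda<1/4$ and girth $\Omega(\log|X|)$. On them the theorem applies
with $K=\Omega(\log|X|)$. Hence a bound
$\Pr[|F-\E F|\geq\delta]\leq2\exp(-K\delta^2/L)$, valid on such a graph for
all $K$, $\delta$ and all ensembles, requires $L=\Omega(\log|X|)$. Paulin's
inequality \cite{Pau15} attains this order.

\section{Conclusion}
For commuting states, the soft covering error of a walk with a spectral gap
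concentrates around its mean as well as that of $\Omega((1-\lambda)K)$
independent samples, whatever the size of the graph. For noncommuting states
this is false, and a loss of order $\log|X|$ is necessary in the worst case.
If a constant factor on the independent sampling error is acceptable, the
size free upper tail holds for all quantum states, and it follows from scalar
concentration alone.

Three questions remain open. Our counterexample has $K=O(\log|X|)$ and
dimension exponential in $|X|$, and we do not know whether \eqref{eq:main}
holds for quantum states once $K$ exceeds a large power of $\log|X|$.
Theorem~\ref{thm:classical} uses the same function at every step, and we have
not proved it for functions that vary with time. Finally, our multipartite
results assume a product distribution, and do not cover a change of measure
with a large likelihood ratio.

\end{document}
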